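# A Stable Unitary Core-Chasing Algorithm in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian tridiagonal matrix is made real before the QR algorithm is applied to it. We show that complex arithmetic can also be taken out of the QR algorithm for unreduced complex unitary upper Hessenberg matrices with unimodular shifts. After one $O(n)$ conversion, a sweep costs 23 real operations per row, with no square roots and no renormalization, and the stored matrix is always exactly unitary. Eigenvectors are accumulated by applying $n-1$ real core transformations per sweep to a real matrix, with complex work only in lower-order terms. Barring overflow and underflow, the sweep is backward stable. It also has a property familiar from dqds. Measure the eigenvalue angles counterclockwise from the previous shift, and suppose that an arc of length $\Gamma\le 1$ behind that shift contains no eigenvalue. Then a sweep that moves the shift forward and passes a sign test preserves every angle of the stored matrix to relative accuracy $O(n\mu/\Gamma^2)$, provided this quantity is small. Here $\mu$ is the unit roundoff.

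## 1. Introduction

One step is missing from the analogy between the tridiagonal and unitary eigenvalue problems. A diagonal scaling makes a Hermitian tridiagonal matrix real, and all further work, including the accumulation of eigenvectors, is then real. No similarity can do this for a unitary matrix unless its spectrum is symmetric about the real axis.

Accordingly, Gragg's unitary QR algorithm [2], its stabilized rational forms [3, 4], and the core-chasing algorithm [5] all use complex arithmetic. Esquivel-Rosado, Aurentz, Barbarino, and Quintana [1] recently found a symmetry in the turnover and used it to remove the square roots from core chasing. They point to two remaining differences from the tridiagonal case: the transformations are complex, and the stored factors are only nearly unitary. We ask whether either difference is necessary, and show that both can be removed.

Real descriptions of the unitary problem have a long history. Real orthogonal matrices reduce to bidiagonal singular value problems [6], and Faßbender [10] used real arithmetic for the inverse problem of trigonometric least squares. Delsarte and Genin [7], and later Ismail and Sri Ranga [8], described complex Schur parameters by two real sequences and a tridiagonal pencil. Bourgade, Nikeghbali, and Rouault [9] factored a unitary Hessenberg matrix into complex reflections. Our storage format is a rescaling of the ones in [8, 9] and is not itself new. Related iterations include QR on a Möbius transform of the matrix [11] and a dqds-like method for tridiagonal pencils [12]. To our knowledge, the shifted real sweep, the real accumulation of eigenvectors, and the relative error bounds for complex matrices are new.

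In Section 2 we write the matrix as a product of reflections along real vectors. In Section 3 we show that a QR step consists of a change of phases followed by the QR factorization of a real bidiagonal matrix.

The phases prevent us from simply accumulating the resulting rotations. In Section 4 we remove them by passing to a complex symmetric form of the matrix.

In Section 5 we prove backward stability, and in Section 6 we prove high relative accuracy under the gap condition. Section 7 compares operation counts.

## 2. Reflections with Real Roots

### 2.1. Core transformations

Let $n\ge2$. As in [1], we start from $U=U_1\cdots U_n$, where $U_n=\operatorname{diag}(1,\dots,1,u_n)$ with $|u_n|=1$, and for $k<n$ the active block of $U_k$ is
$$[U_k]=\begin{bmatrix}u_k&-v_k\\ v_k&\bar u_k\end{bmatrix},\qquad |u_k|^2+v_k^2=1,\quad v_k>0 .$$
A *core of index $k$*, $0\le k\le n$, is a unitary matrix acting only on the coordinates $\{k,k+1\}\cap\{1,\dots,n\}$. The eigenvalues of a product containing one core of each index do not depend on the order of the factors [5, 6]. Phases can be moved through such a product in a standard way.

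**Lemma 2.1 (Moving Phases).** *Let $X_k,L_k,R_k$ be cores of index $k$, with $L_k,R_k$ diagonal, and let $\Pi=\prod_kL_kR_k$. For any fixed order of the factors there is a diagonal unitary $D$ such that*
$$\prod_k(L_kX_kR_k)=D^*\,\Pi\Big(\prod_kX_k\Big)D .$$

*Proof.* Only the cores $j-1$ and $j$ act on coordinate $j$. Of the four phases on that coordinate, two lie between these cores. We may multiply $[L_j]$ by a unimodular scalar and $[R_j]$ by its conjugate. Doing so for $j=1,\dots,n$ in turn makes each inner pair cancel. The other phases commute to the ends, giving $L(\prod X_k)R$ with $LR=\Pi$. Take $D=R$. ∎

### 2.2. Real parameters

A *list* is a sequence $y_k=a_k+ib_k$, $0\le k\le n$, with $a_0=a_n=0$, all other $a_k>0$, and $b_k$ real. We allow $b_0=\infty$ and $b_n=\infty$. Define the real *roots*
$$d_0=e_1,\qquad d_k=e_k-\sqrt{a_k}\,e_{k+1},\qquad d_n=e_n,$$
and the matrices
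$$\Theta_k=I-\frac{2}{1+y_k}\,d_kd_k^T,\qquad H(y)=\Theta_0\Theta_1\cdots\Theta_n,$$
with $\Theta_k=I$ if $b_k=\infty$.

The core $\Theta_k$ fixes $d_k^\perp$ and multiplies $d_k$ by $e^{i\varphi_k}$, where $e^{i\varphi_k/2}=i(1+\bar y_k)/|1+y_k|$ and $0\le\varphi_k<2\pi$. It is therefore symmetric and exactly unitary, whatever the values of the parameters. We write $\Theta_k^{1/2}$ for the reflection with the same root and angle $\varphi_k/2$. For $0<k<n$,
$$[\Theta_k]=\frac1{1+y_k}\begin{bmatrix}y_k-1&2\sqrt{a_k}\\ 2\sqrt{a_k}&1-\bar y_k\end{bmatrix},\tag{2.1}$$
and at the two ends $[\Theta_k]=(y_k-1)/(y_k+1)=(b_k+i)/(b_k-i)$. We store matrices in the form $\rho H(y)$, where $\rho$ is a unimodular *reference point*.

**Proposition 2.2 (Conversion; cf. [8, 9]).** *Put $b_0=0$, $\omega_1=1$, $v_n=0$, and*
$$t_k=\bar\omega_ku_k,\qquad z_k=1+t_k,\qquad y_k=\frac{v_k^2-2i\operatorname{Im}t_k}{|z_k|^2},\qquad \omega_{k+1}=-\omega_k\frac{z_k}{\bar z_k}\quad(k<n),$$
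*with $b_n=\infty$ if $z_n=0$. Then $H(y)=D^*UD$ for a diagonal unitary $D$.*

*Proof.* We have $y_k=(1-t_k)/(1+t_k)$. With $\sigma=z_k/|z_k|$, (2.1) becomes
$$[\Theta_k]=\begin{bmatrix}-t_k&v_k\sigma\\ v_k\sigma&\bar t_k\sigma^2\end{bmatrix}=\operatorname{diag}(-\bar\omega_k,\sigma)\,[U_k]\,\operatorname{diag}(1,\omega_k\sigma).$$
Also $[\Theta_0]=-1$ and $[\Theta_n]=-\bar\omega_nu_n$. Lemma 2.1 applies with $X_0=I$ and $\Pi=I$. ∎

This is one pass of the phase recurrence in [1]. With Gragg's formula for $z_k$ and renormalization of $\omega_k$, the computed $z_k$ has relative error $O(\mu)$ for the normalized computed pair $(t_k,v_k)$ [1, Sections 3.2 and 5.1]. The displayed identity and $\Pi=I$ then hold up to $O(\mu)$, so the conversion perturbs each core by $O(\mu)$.

We say that $\tilde y$ is *$\epsilon$-close* to $y$ if their infinite entries agree and
$$|\tilde a_k-a_k|\le\epsilon a_k,\qquad |\tilde b_k-b_k|\le\epsilon|1+y_k| .$$
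For small $\epsilon$, the direction of $d_k$ and the phase of $1+y_k$ then change by $O(\epsilon)$. Hence so do $\Theta_k$ and $\Theta_k^{1/2}$. Throughout, constants in $O(\cdot)$ are absolute and norms are 2-norms.

## 3. A Real Square-Root-Free Sweep

A shift $\hat\rho\ne-\rho$ can be written as
$$\hat\rho=\rho e^{i\delta},\qquad \delta=2\arctan\tau,\quad\tau\in\mathbb R .$$
We first move the reference point to $\hat\rho$ and then take the QR step there.

### 3.1. Moving the reference point

For use in the error analysis, we let $\tau$ vary from row to row.

**Lemma 3.1 (Change of Reference).** *Let $b_0$ be finite, let $\tau_1,\dots,\tau_n$ be real, and put $\delta_k=2\arctan\tau_k$. Starting from $x_1=b_0$, define*
$$g_k=\frac{x_k+\tau_k}{1-\tau_kx_k},\qquad y_k'=\frac{g_ky_k-i}{g_k-iy_k},\qquad x_{k+1}=\frac{g_k+b_k}{a_k}\quad(k<n),$$
*and assume that no denominator vanishes. Put $b_0'=\infty$, and $b_n'=g_n$ if $b_n=\infty$. Then $y'$ is a list, and there are diagonal cores $D_k$ such that*
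$$\Theta_k'=D_kΘ_kD_k,\qquad D_0\cdots D_n=\operatorname{diag}(e^{-i\delta_k/2}).$$

*Proof.* Dropping the index $k$,
$$y'+1=\frac{(g-i)(y+1)}{g-iy},\qquad y'-1=\frac{(g+i)(y-1)}{g-iy},\qquad a'=\frac{a(1+g^2)}{|g-iy|^2}.\tag{3.1}$$
For $k<n$ we also have $g-iy=a(x_{k+1}-i)$. Write $\operatorname{sgn}w=w/|w|$. Substituting (3.1) into (2.1) gives the first identity with
$$[D_k]=\pm\operatorname{diag}\big(\operatorname{sgn}(g_k+i),\ \operatorname{sgn}(x_{k+1}-i)\big).$$
For $k=0$ keep only the second entry, and for $k=n$ only the first. Finally,
$$(x_k-i)(g_k+i)=\frac{1+x_k^2}{1-\tau_kx_k}\,(1-i\tau_k).$$
The second identity therefore holds if the sign $\pm$ is reversed between $k-1$ and $k$ exactly when $1-\tau_kx_k<0$. ∎

### 3.2. The real turnover

The roots $d_1',\dots,d_n'$ are the columns of a real lower bidiagonal matrix. Its QR factorization is the whole QR step. The formulas correspond to the passage between two parameter sequences of a chain sequence in [8].

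**Lemma 3.2 (Real Turnover).** *Let $b_0'=\infty$ and let $b_n'$ be finite. Define*
$$\kappa_1=\frac1{a_1'},\qquad \kappa_k=\frac{\kappa_{k-1}}{(1+\kappa_{k-1})a_k'}\quad(1<k<n),$$
$$\hat b_0=\frac{b_1'}{1+a_1'},\qquad \hat y_k=(1+\kappa_k)y_{k+1}'+\kappa_k\quad(0<k<n),\qquad \hat b_n=\infty .$$
*Let $Q=Q_1\cdots Q_{n-1}$, where*
$$[Q_k]=\begin{bmatrix}c_k&s_k\\-s_k&c_k\end{bmatrix},\qquad s_k=(1+\kappa_k)^{-1/2},\quad c_k=\sqrt{\kappa_k}\,s_k .$$
*Then $Q^T\Theta_k'Q=\hat\Theta_{k-1}$ for $1\le k\le n$, and the same holds with $Q$ replaced by $Q_{k-1}Q_k$, where $Q_0=Q_n=I$. Moreover, $Q^T(H(y')-I)$ is upper triangular.*

*Proof.* Put $c_0=1$ and $r_k=(c_{k-1}^2+a_k')^{1/2}$. Since $\kappa_k=c_{k-1}^2/a_k'$, the rotation $Q_k^T$ maps $c_{k-1}e_k-\sqrt{a_k'}\,e_{k+1}$ to $r_ke_k$. Thus $Q^Td_1'=r_1e_1$, which gives the claim for $k=1$.

For $k>1$, only $Q_{k-1}^T$ and $Q_k^T$ affect $d_k'$, and
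$$Q^Td_k'=-s_{k-1}e_{k-1}+r_ke_k=-s_{k-1}\hat d_{k-1},$$
because $r_k^2/s_{k-1}^2=\hat a_{k-1}$. The claim follows from $1+\hat y_{k-1}=(1+y_k')/s_{k-1}^2$.

Column $k$ of $H(y')-I$ lies in the span of $d_1',\dots,d_k'$, and $Q^T$ maps this space to the span of $e_1,\dots,e_k$. ∎

In these coordinates, the symmetry of [1] is the statement that conjugation by real rotations carries each reflection to another one, a row higher. The rotations are not needed to compute $\hat y$. Merging the two lemmas gives the following algorithm, in which $y_k'=(\alpha+i\beta)/m$.

**Algorithm 1 (Real Square-Root-Free Sweep).** The inputs are a list $y$ with $b_0$ finite and a real number $\tau$.

```
g = (b_0 + τ)/(1 − τ·b_0)
for k = 1, …, n−1
    p = g + b_k;   aa = a_k²;   m = p² + aa
    α = a_k·(1 + g²);   β = p·(g·b_k − 1) + g·aa
    if k = 1:  b̂_0 = β/(m + α);   κ = m/α
    else:      h = (1 + κ)/m;   w = α·h
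               â_{k−1} = w + κ;   b̂_{k−1} = β·h;   κ = κ/w
    g = (p + τ·a_k)/(a_k − τ·p)
if b_n ≠ ∞:  g = (g·b_n − 1)/(g + b_n)
â_{n−1} = κ;   b̂_{n−1} = (1 + κ)·g;   b̂_n = ∞
```

We call $1-\tau b_0$ and $a_k-\tau p$ the *pivots*. In floating-point arithmetic a zero pivot is replaced by $\mu$ or $\mu a_k$, respectively, and a zero value of $g+b_n$ is replaced by $\mu(1+|b_n|)$.

**Theorem 3.3 (Real Unitary QR Step).** *In exact arithmetic, if no denominator vanishes, $\hat\rho H(\hat y)$ is the result of one QR step with shift $\hat\rho$ on $\rho H(y)$. Each pass of the loop uses at most 9 additions, 11 multiplications, and 3 divisions, all real.*

*Proof.* Lemmas 2.1 and 3.1 with $\tau_k=\tau$ give $\hat\rho H(y')=D^*\rho H(y)D$. By Lemma 3.2, $DQ$ is a unitary factor in a QR factorization of $\rho H(y)-\hat\rho I$, and $(DQ)^*\rho H(y)(DQ)=\hat\rho H(\hat y)$. The count is read off the algorithm. ∎

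The iterates therefore agree with those of [1] up to diagonal similarity, and the usual shifts, such as the unimodular Wilkinson shift [13], can be used. These depend only on the last three reflections and cost $O(1)$ per sweep.

## 4. Eigenvectors by Real Rotations

Accumulating the matrices $DQ$ would require complex columns. To avoid this, we use the even–odd ordering of the cores [6, 14] and the fact that a matrix that is both unitary and complex orthogonal is real.

### 4.1. Frames

Choose a parity. Let $A$ be the product of the $\Theta_k$ whose index has that parity, and let $B$ be the product of the others. Both are symmetric and block diagonal.

A *frame* is a matrix $F=OA^{1/2}$, where $O$ is real orthogonal with the block structure of $A$. Equivalently, $F$ is unitary, has that block structure, and satisfies $F^TF=A$. We write $F_k$ and $O_k$ for the corresponding cores. The matrix
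$$S=\rho FBF^T=F(\rho BA)F^*$$
is symmetric and unitary, and has the eigenvalues of $\rho H(y)$.

**Theorem 4.1 (Real Accumulation).** *Under the assumptions of Theorem 3.3, let $F$ be a frame for $y$. In $O(n)$ operations one can compute a frame $\hat F$ of the opposite parity for $\hat y$, and real orthogonal cores $Z_1,\dots,Z_{n-1}$, such that*
$$\hat S=\hat\rho\hat F\hat B\hat F^T=Z^TSZ,\qquad Z=Z_1\cdots Z_{n-1}.$$

*Proof.* For each $k$ of the chosen parity, form
$$X_k=F_kD_k\,Q_{k-1}Q_k\,\hat\Theta_{k-1}^{-1/2},\tag{4.1}$$
omitting factors whose index is out of range. This matrix is unitary and acts on at most three coordinates. We have $(F_kD_k)^T(F_kD_k)=\Theta_k'$, so Lemma 3.2 gives $X_k^TX_k=I$. Hence $X_k$ is real.

For $1<k<n$, two real rotations reduce the last column of $[X_k]$ to a coordinate vector. This gives
$$X_k=Z_{k-1}Z_k\hat O_{k-1}$$
with a real orthogonal core $\hat O_{k-1}$. At the ends we factor $X_1=Z_1\hat O_0$ and $X_n=Z_{n-1}\hat O_{n-1}$, and absorb the sign $X_0$ into $Z_1$.

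Put $\hat F_{k-1}=\hat O_{k-1}\hat\Theta_{k-1}^{1/2}$, and $\hat F_n=I$ if that core is needed. Let $D_A$ and $D_B$ be the products of the $D_k$ over the two parities. Cores on disjoint coordinates commute, so with $k$ increasing,
$$FD_AQ=\prod_k F_kD_kQ_{k-1}Q_k=\prod_k (X_k\hat O_{k-1}^T)\hat F_{k-1}=Z\hat F .\tag{4.2}$$
Lemmas 3.1 and 3.2 give $Q\hat BQ^T=D_BBD_B$ and $D_AD_B=e^{-i\delta/2}I$. Therefore
$$Z\hat SZ^T=\hat\rho\,FD_AD_BBD_BD_AF^T=S.\qquad∎$$

Theorem 4.1 says that the eigenvector update $V\leftarrow VZ$ costs what it costs for a real symmetric tridiagonal matrix. Square roots and complex numbers occur only in the $O(n)$ scalar work of forming and factoring (4.1).

### 4.2. Returning to the Hessenberg matrix

Start with the odd parity and $\rho=1$. If $S=V\Lambda V^T$, then the columns of $F^*V$ are eigenvectors of $BA$. By Lemma 2.1, a diagonal scaling turns them into eigenvectors of $C=U_eU_o$, where $U_e$ and $U_o$ collect the even and odd $U_k$.

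Given $Cw=\lambda w$, put $w'=U_ow$ and
$$(q_k,f_k)=\lambda^{-\lfloor k/2\rfloor}\begin{cases}(w_k,\ w_k'),&k\text{ odd},\\ (w_k',\ \lambda w_k),&k\text{ even}.\end{cases}$$
Then $f_n=u_nq_n$, $[U_k](q_k,f_{k+1})^T=(f_k,\lambda q_{k+1})^T$, and $f_1=\lambda q_1$. Together these say that $Uq=\lambda q$. All the eigenvectors are recovered in $O(n^2)$ operations.

These relations also give $|f_k|=|q_k|$ by induction, so $\|q\|=\|w\|$. Thus $q=Pw$ for a fixed unitary matrix $P$, obtained by replacing $\lambda^{-j}w$ with $C^{-j}w$ in the formula. For an approximate eigenpair with $|\lambda|=1$, each entry of $q$ differs from that of $Pw$ by at most $n\|Cw-\lambda w\|$.

## 5. Numerical Stability

We assume the standard model of floating-point arithmetic, with $\mu$ sufficiently small and no overflow or underflow. We write $\approx$ for $O(\mu)$-closeness.

### 5.1. Mixed stability

The following result has the form of Fernando and Parlett's analysis of dqds [15].

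**Lemma 5.1 (Mixed Stability of Algorithm 1).** *Let $\hat y$ be the computed output for floating-point inputs $y$ and $\tau$. There are numbers $\tau_k=\tau(1+O(\mu))$ and lists such that*
$$y\approx\tilde y\ \xrightarrow{\ \text{Lemma 3.1}\ }\ y'\approx\tilde y'\ \xrightarrow{\ \text{Lemma 3.2}\ }\ y''\approx\hat y,$$
*where both arrows are exact and use the computed $g_k$ and $\kappa_k$. Each $1-\tau_kx_k$ has the sign of the corresponding computed pivot.*

*Proof.* Let $x=(g_{k-1}+b_{k-1})/a_{k-1}$, evaluated exactly from the computed $g_{k-1}$, or $x=b_0$ if $k=1$. The computed $g_k$ equals $\operatorname{Im}\zeta'/\operatorname{Re}\zeta'$, where
$$\zeta'=1-\tau x(1+\epsilon_1)+i\big(x(1+\epsilon_2)+\tau(1+\epsilon_3)\big),\qquad \epsilon_j=O(\mu),$$
and $\operatorname{Re}\zeta'$ has the sign of the pivot. Replacing a zero pivot only changes $\epsilon_1$.

Put $\zeta=(1+ix)(1+i\tau)$. Then $|\zeta'-\zeta|=O(\mu)|\zeta|$ and
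$$|\operatorname{Im}(\zeta'\bar\zeta)|=O(\mu)(1+|\tau x|)(|x|+|\tau|)=O(\mu)\big(|x|(1+\tau^2)+|\tau|(1+x^2)\big).$$
Dividing by $|\zeta|^2$ gives, modulo $2\pi$,
$$\arg\zeta'=\arctan x+\arctan\tau+O(\mu)\Big(\frac{|x|}{1+x^2}+\frac{|\tau|}{1+\tau^2}\Big).$$
For $|s|\le1$, the derivative of $\arctan(e^sx)$ with respect to $s$ is within a constant factor of $x/(1+x^2)$. The two error terms can therefore be absorbed separately:
$$\arg\zeta'=\arctan x_k+\arctan\tau_k,\qquad x_k=x(1+O(\mu)),\quad\tau_k=\tau(1+O(\mu)).$$
This makes the formula for $g_k$ exact and proves the claim about signs. We charge the relative change in $x$ to $a_{k-1}$, or to $b_0$ if $k=1$. This defines $\tilde y$, and hence $y'$.

The computed $p$, $m$, and $\alpha$ have relative errors $O(\mu)$ with respect to their values for $\tilde y$. The error in $\beta$ is $O(\mu)$ times
$$|p|(|gb|+1)+|g|a^2\le\sqrt m\,(|g||y|+1)\le\sqrt m\,|g-i|\,|1+y|=m\,|1+y'|.$$
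Here all quantities refer to entry $k$ of $\tilde y$, and we used the Cauchy–Schwarz inequality, $a\ge0$, and (3.1). So the computed $(\alpha+i\beta)/m$ is $O(\mu)$-close to $y_k'$.

For finite $b_n$ the same bound applies with $a=0$. The replacement of a zero $g+b_n$ is charged to $b_n$. Since $|g|=|b_n|$ in that case, it changes $gb_n-1$ by only $O(\mu)(|gb_n|+1)$.

Finally, define $\tilde a_k'$ and $\tilde b_k'$ so that the formulas of Lemma 3.2 hold exactly for the computed $\kappa_k$ and $\hat b_{k-1}$. These formulas involve only products, quotients, and sums of positive numbers. Hence $\tilde a_k'$ and $\tilde b_k'$ differ from $\alpha/m$ and $\beta/m$ by relative errors $O(\mu)$, and the computed $\hat a_{k-1}$ has relative error $O(\mu)$. ∎

### 5.2. Backward stability

Each block of $O$ is stored as a rotation and a sign, and stands for the orthogonal block obtained by normalizing it. To update the frame, we evaluate (4.1), take its real part, and factor it.

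**Theorem 5.2 (Backward Stability).** *Let $S$ and $\hat S$ be the symmetric unitary matrices defined by the stored data before and after a floating-point sweep. There is a real orthogonal matrix $Z$, within $O(n\mu)$ of the product of the computed cores $Z_k$, such that*
$$\hat S=Z^T(S+E)Z,\qquad\|E\|=O(\mu).$$

*Proof.* We follow the chain in Lemma 5.1. Since $A^{1/2}$ and $B$ are block diagonal, replacing a list by an $O(\mu)$-close one, with $O$ fixed, changes $S$ by $O(\mu)$. This accounts for the three relations $\approx$.

At the first arrow, replace the frame $F$ by $FD_A$ and $\rho$ by $\hat\rho$. This changes $S$ by $O(\mu)$, because $D_AD_B=e^{-i\delta/2}I+O(\mu)$.

At the second arrow, form the $X_k$ exactly, using the current frame for $\tilde y'$ in place of $FD_A$ and $y''$ in place of $\hat y$. They are real orthogonal. Identity (4.2) holds for any orthogonal cores $\hat O_{k-1}$, with $Z=\prod_kX_k\hat O_{k-1}^T$, and gives an exact similarity. Choose the normalized computed cores $\hat O_{k-1}$.

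Every factor of $X_k$ is evaluated with error $O(\mu)$ from the stored data, the computed $g_k$ and $\kappa_k$, and the signs of the pivots. Givens reduction is backward stable, so $X_k\hat O_{k-1}^T$ is within $O(\mu)$ of the product of its computed cores. Summing over $k$ gives the bound $O(n\mu)$. ∎

The lists do not depend on the frame. Thus a sweep moves the eigenvalues by $O(\mu)$ whether or not eigenvectors are computed. Rounding $\hat\rho$ contributes only a scalar factor $1+O(\mu)$.

### 5.3. Deflation

The $k$th subdiagonal entry has modulus $v_k=2\sqrt{a_k}/|1+y_k|$. When $v_k\le\mu$, replace $d_k$ by the nearer of the two coordinate axes and keep $\varphi_k$. The angle between the old and new roots has sine at most $\sqrt{2a_k}/(1+a_k)$, and $|e^{i\varphi_k}-1|=2(1+a_k)/|1+y_k|$. So $\Theta_k$ changes by at most $\sqrt2\,v_k$.

The list then splits in two, with new end parameters $b_k/(1+a_k)$ and $\infty$. An infinite $b_0$ is replaced by $1/\mu$, which is another $O(\mu)$ perturbation.

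If $\Theta_k$ belongs to $A$, first write $F_k$ as a real orthogonal core times the square root of $\Theta_k$ nearest to $I$, and move that core into $V$. This square root also changes by at most $\sqrt2\,v_k$, so the frame splits too.

## 6. High Relative Accuracy

In this section exactly one of $b_0,b_n$ is infinite, as is the case after every sweep.

### 6.1. Perturbation theory

We use the pencil of [7, 8], which has a short derivation here. Let $W$ be the nonsingular bidiagonal matrix whose columns are the $n$ roots with finite $b_k$, in order, and put $N=W^TW$. Let $T$ be Hermitian tridiagonal, with those $b_k$ on its diagonal and $T_{k,k+1}=-iN_{k,k+1}$.

The matrix $N+iT$ is upper bidiagonal, with the numbers $1+y_k$ on its diagonal and $2N_{k,k+1}$ above it. Multiplying out the reflections one at a time, as in the compact WY representation [16], gives
$$H-I=-2W(N+iT)^{-1}W^T,\qquad i(H+I)(H-I)^{-1}=W^{-T}TW^{-1}.\tag{6.1}$$
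In particular, $1$ is not an eigenvalue of $H$. Write the eigenvalues as $e^{i\theta_j}$ with $0<\theta_1<\dots<\theta_n<2\pi$. By (6.1), the numbers $\xi_j=\cot(\theta_j/2)$ are the eigenvalues of the pencil $(T,N)$. Define the gap
$$\Gamma=\min(1,\ 2\pi-\theta_n).$$

We also need a standard consequence of Rellich's theorem. Along a real-analytic path $G(s)$ of unitary matrices, the eigenvalues can be chosen analytic, and their angular velocities are Rayleigh quotients of $-iG'(s)G(s)^*$.

**Theorem 6.1 (Relative Perturbation Bound).** *If $\tilde y$ is $\epsilon$-close to $y$ and $n\epsilon/\Gamma^2$ is sufficiently small, then for every $j$,*
$$|\tilde\theta_j-\theta_j|=O(\epsilon)\qquad\text{and}\qquad|\tilde\theta_j-\theta_j|=O(n\epsilon/\Gamma^2)\,\theta_j .$$

*Proof.* Along the segment from $y$ to $\tilde y$, the matrix $BA$ has derivative $O(\epsilon)$. By (6.1), no eigenvalue passes through $1$. This gives the first bound.

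Put $\gamma=2/\Gamma\ge2$. All $\xi_j\ge-\gamma$, so $T+\gamma N$ is positive semidefinite. Let $R=T+2\gamma N$, let $M$ be the diagonal part of $R$, and put
$$J(w)=2\sum_k|N_{k,k+1}||w_k||w_{k+1}| .$$
In a Hermitian tridiagonal form, the phases of $w$ can be chosen to make every off-diagonal term nonpositive. Applying this separately to the semidefinite matrices $T+\gamma N$ and $\gamma N$, and adding, gives
$$w^*Mw\ge\big(\sqrt{1+\gamma^2}+\gamma\big)J(w).$$
The off-diagonal part of $w^*Rw$ has modulus at most $\sqrt{1+4\gamma^2}\,J(w)$. It is therefore at most $\ell\,w^*Mw$, where
$$\ell=\frac{\sqrt{1+4\gamma^2}}{\sqrt{1+\gamma^2}+\gamma},\qquad 1-\ell^2=\frac{2\gamma}{(\sqrt{1+\gamma^2}+\gamma)^3}\ge\frac1{5\gamma^2}.$$
Consequently,
$$w^*Rw\ge\frac{w^*Mw}{10\gamma^2}.\tag{6.2}$$
That is, $R$ is scaled diagonally dominant in the sense of Barlow and Demmel [17]. Since $T_{kk}\ge-\gamma N_{kk}$, we also have $M_{kk}\ge\max(|T_{kk}|,\gamma N_{kk})$. Thus the corresponding value of $|1+y|$ is at most $2M_{kk}$.

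As in [18], the entrywise relative perturbation of the bidiagonal matrix $W$ can be written as $\tilde W=\Delta_1W\Delta_2$, with diagonal $\Delta_1,\Delta_2=I+O(n\epsilon)$. The numbers $\tilde\xi_j+2\gamma$ are then the eigenvalues of the pencil
$$\big(\Delta_2^{-1}(\tilde T+2\gamma\tilde N)\Delta_2^{-1},\ \ W^T\Delta_1^2W\big).$$
The first matrix differs from $R$ by $O(n\epsilon)M_{kk}$ on the diagonal and by $O(n\epsilon)|R_{k,k+1}|$ off it. By (6.2), its quadratic form is $(1+O(n\gamma^2\epsilon))\,w^*Rw$. The form of the second matrix is $(1+O(n\epsilon))\,w^*Nw$. The minimax principle gives
$$\tilde\xi_j+2\gamma=(\xi_j+2\gamma)\big(1+O(n\gamma^2\epsilon)\big).$$
If $\xi_j\ge\gamma$, this bounds the relative change in $\xi_j$, and hence in $\theta_j=2\arctan(1/\xi_j)$. If $\xi_j<\gamma$, then $\theta_j\ge\Gamma/2$ and the first bound suffices. ∎

Theorem 6.1 says that eigenvalues may crowd the reference point arbitrarily closely, provided they do so from one side.

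**Example 6.2 (The Roles of the Parameters and the Gap).** For $n=2$ and $b_2=\infty$, the $\xi_j$ solve
$$a_1\xi^2-\big(b_1+(1+a_1)b_0\big)\xi+b_0b_1-1=0 .$$
Take $b_0=2$, $a_1=1$, and $b_1\to+\infty$. Then $\Gamma=1$, and the list determines $\theta_1\sim2/b_1$ to full relative accuracy. However, $u_1$ and $u_2$ both equal $(3+4i)/5+O(1/b_1)$, so they eventually round to the same number. The normalized rounded cores have an eigenvalue $1+O(b_1^{-2})$. Storing the usual parameters thus loses every digit of $\theta_1$.

Next take $b_0=b_1=0$ and $a_1\to0$, so that $\theta_1=\Gamma\sim2\sqrt{a_1}$. Changing $b_1$ to $\epsilon\ll\Gamma$ changes $\theta_1$ by a relative amount of about $\epsilon/\Gamma$. Some dependence on $\Gamma$ is therefore unavoidable in Theorem 6.1.

### 6.2. Accuracy of the sweep

As in dqds, we accept a sweep only if all its pivots are positive. The choice $\tau=0$ always passes this test.

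**Theorem 6.3 (Relative Accuracy of Algorithm 1).** *Let $b_n=\infty$ and $\tau\ge0$, and suppose that $\eta=n\mu/\Gamma^2$ is sufficiently small. If all computed pivots are positive, then the angles of the computed list satisfy*
$$|\delta+\hat\theta_j-\theta_j|=O(\eta)\,\theta_j\quad\text{for all }j,\qquad\hat\Gamma\ge\Gamma-O(\mu).$$
*A pivot can be negative only if $\delta\ge(1-O(\eta))\theta_1$.*

*Proof.* Take the lists of Lemma 5.1. Apply Lemma 3.1 to $\tilde y$ with the shifts $s\tau_k$, $0\le s\le1$. By Lemma 2.1, wherever $y'(s)$ is defined, $H(y'(s))$ is similar to
$$G(s)=\operatorname{diag}\big(e^{-2i\arctan(s\tau_k)}\big)H(\tilde y).$$
Every eigenvalue of $G(s)$ moves clockwise at speed $2\tau(1+O(\mu))/(1+s^2\tau^2)$. Its total displacement is $\delta(1+O(\mu))$.

Suppose the pivots are positive, so that $\arctan x_k(1)+\arctan\tau_k<\pi/2$ for all $k$. If $x_k(s)\le x_k(1)$, it follows that the $k$th denominator is positive at $s$ and that $g_k(s)\le g_k(1)$. Hence $x_{k+1}(s)\le x_{k+1}(1)$. By induction, $y'(s)$ is defined on all of $[0,1]$, and by (6.1) no eigenvalue reaches $1$. Therefore
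$$0<\theta_j'=\tilde\theta_j-\delta(1+O(\mu)).$$
In particular, $\mu\delta=O(\mu)\tilde\theta_j$, and the gap does not decrease at the first arrow. The second arrow is a similarity. Applying Theorem 6.1 to the three relations $\approx$ proves the first claim.

If a pivot is negative, let $s_*\le1$ be the first value of $s$ at which a denominator vanishes. As $s\uparrow s_*$, some $g_k(s)$ tends to $+\infty$. So does $g_n(s)$, because $g_{j+1}\ge x_{j+1}=(g_j+\tilde b_j)/\tilde a_j$ for $s<s_*$.

It follows that $\Theta_n'(s)\to I$. The product of the other $n-1$ reflections has eigenvalue $1$, so $G(s_*)$ does too. Thus $\tilde\theta_1\le\delta(1+O(\mu))$, and Theorem 6.1 completes the proof. ∎

To retain this accuracy through deflation, let $\sigma$ be the sum of the accepted increments $\delta$, and discard $\Theta_{n-1}$ only when $\varphi_{n-1}\le\mu\sigma$. Reducing $\varphi_{n-1}$ to zero moves each eigenvalue clockwise by at most $\mu\sigma$. It splits off the eigenvalue at the current reference point and leaves a list of order $n-1$ whose gap is no smaller.

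Summing the errors, a run that finishes in this way after $K\ge1$ accepted sweeps returns every angle of the initial list with relative error $O(Kn\mu/\Gamma^2)$, provided this quantity is small. This is accuracy with respect to the list. It cannot restore digits already lost in the $u_k$ or in the conversion.

## 7. Operation Counts

The table gives leading-order counts of real operations per sweep. The first entry is our count for the square-root-free turnover with renormalization in [1], using the cheaper of its two formulas for $z$. The second row compares a complex rotation with real sine, as in [1, 5], acting on complex columns with a real core acting on real columns.

| | Complex core chasing | This paper |
|---|---|---|
| Eigenvalues only | about $60n$ | $23n$ |
| Eigenvector update | $20n^2$ | $6n^2$ |
| Reals in the accumulated matrix | $2n^2$ | $n^2$ |

These are operation counts, and we report no timings. An implementation must also guard the exponent range, since $a_k$ can be as large as $4/v_k^2$ and is squared.

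## 8. Conclusions

With unimodular shifts, the unitary QR step is a real square-root-free recurrence on parameters that have no unitary defect. Its eigenvector update has the same cost as in the real symmetric tridiagonal case. The floating-point sweep is backward stable. When there is a gap behind the reference point and the shifts move forward and pass the sign test, it also preserves all eigenvalue angles to high relative accuracy. Our bounds concern the error per sweep. We have not bounded the number of sweeps needed in floating-point arithmetic, and we do not know whether the factor $\Gamma^{-2}$ is sharp.
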